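# The link metric between point sets embeds into $L_1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** To normalise their matching metric, Ramon and Bruynooghe represent three point sets at a time as subsets of a measure space, so that distances become sizes of symmetric differences. We ask which instances of their schema lead to such a representation of all point sets at once, up to a constant factor. For matchings, known results exclude this already in the plane. The other instances (surjections, fair surjections and linkings) violate the triangle inequality, and the largest metric below each of them is the link metric of Eiter and Mannila.

We prove that the link metric on the finite subsets of $\mathbb R^d$ does have such a representation. The distortion is $O(\sqrt d)$, whatever the cardinality and spread of the sets, and this order is optimal. The same holds for the largest metric below the Chamfer distance.

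## 1 Introduction

A metric is especially convenient when each object can be replaced by a set of features, and the distance measures the features on which two objects differ. Normalisation, hashing and positive definite kernels are then all available.

**Definition 1 (representation).** *Let $\rho$ be a metric on a set $O$. A representation with distortion $C$ consists of a measure $s$ and, for each $x\in O$, a set $\hat x$ of finite measure, such that*
$$\rho(x,y)\le s(\hat x\,\triangle\,\hat y)\le C\rho(x,y)\qquad(x,y\in O).$$

This is the same as an embedding into an $L_1$ space with distortion $C$. In one direction take indicator functions. In the other, replace a function by the region between its graph and zero.

Ramon and Bruynooghe [18] place four measures between point sets in one schema and prove that the instance based on matchings is a metric. Their Lemma 3 represents this metric exactly on any three point sets. We ask whether the schema yields a metric for which one representation serves all finite subsets of $\mathbb R^d$.

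The matching metric has no such representation for $d\ge2$. The answer comes from the three instances that are not metrics. Enforcing the triangle inequality turns each of them into the *link metric* $\rho$ of Eiter and Mannila [7]. This is the least total distance that points must travel to change one set into the other, when they may split and merge freely.

**Theorem 1.** *The least distortion with which the link metric on the nonempty finite subsets of Euclidean $\mathbb R^d$ embeds into $L_1$ is $\Theta(\sqrt d)$.*

In fixed dimension the distortion is therefore a constant. We know of no earlier bound independent of cardinality and spread, even in the plane. The usual method, approximation by random trees, loses a logarithm of the size of the ground set. For the matching metric and the metric based on tours, this loss was recently shown to be necessary [2, 9].

Section 2 fixes notation. Section 3 reviews the known distances and their embeddings. Section 4 constructs our embedding, and sections 5 and 6 estimate it from below and from above. Section 7 proves optimality and treats other norms. Section 8 gives applications and section 9 a summary.

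## 2 Preliminaries

A *point set* is a nonempty finite subset of $\mathbb R^d$. We write $|x|$ for the Euclidean norm, $\#A$ for cardinality, $r_+=\max(r,0)$, and $\|\cdot\|$ for $L_1$ norms. The notation $f\lesssim g$ means $f\le Cg$ with an absolute constant $C$, independent of $d$. The density of the Gaussian law $N(0,t^2I)$ on $\mathbb R^d$ is $\varphi_t$. We put $\varphi=\varphi_1$, and $\mathbf g$ denotes a random vector with density $\varphi$.

**Definition 2 (relations).** *A relation $r\subseteq A\times B$ is a linking if each point of $A$ and of $B$ occurs in at least one pair, and a matching if each occurs in at most one. A surjection is fair if the cardinalities of its fibres differ by at most one.*

**Definition 3 (metric infimum [7]).** *The metric infimum of a symmetric nonnegative function $f$ on pairs of point sets is $\inf\sum_i f(A_{i-1},A_i)$, taken over all finite chains $A=A_0,\dots,A_n=B$. It is the largest pseudometric below $f$.*

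**Definition 4 (Steiner point).** *$\operatorname{st}(A)$ is the expectation of the point $a\in A$ that maximises $\langle a,\mathbf g\rangle$.*

This classical point lies in the convex hull of $A$; see [6] for its use as a stable centre. Gaussian integration by parts gives
$$\operatorname{st}(A)=\mathbb E\big[\mathbf g\,\max_{a\in A}\langle a,\mathbf g\rangle\big].\tag{1}$$

We also need the standard comparison between spanning trees and the cut relaxation (see [11]).

**Lemma 1.** *Give the edges $e$ of a finite complete graph lengths $l_e\ge0$ and weights $x_e\ge0$. If every cut has weight at least $\alpha$, then $\sum_e x_el_e$ is at least $\alpha/2$ times the length of a minimum spanning tree.*

PROOF: Let $k(r)$ be the number of components formed by the edges of length at most $r$. A minimum spanning tree has length $\int_0^\infty(k(r)-1)\,dr$. When $k(r)\ge2$, summing over the components shows that the edges longer than $r$ have weight at least $\alpha k(r)/2$. Integrate over $r$. □

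## 3 Known distances and their embeddings

*The Hausdorff metric.* The sets $\{3i+x_i:1\le i\le n\}$ with $x\in[0,1]^n$ form an isometric copy of a cube in $\ell_\infty^n$. So the Hausdorff metric over the line contains a scaled copy of every finite metric space. By [14] it has no embedding into $L_1$ with finite distortion.

*The matching metric.* The schema of [18] minimises, over a class of relations $r$, the sum $\sum_{(a,b)\in r}|a-b|$ plus a penalty $M/2$ for each unrelated point. Take the class of matchings and restrict to $n$-point subsets of a disc of diameter $M$. The result is $n$ times the earth mover's distance between uniform measures.

Naor and Schechtman [16] proved that the $L_1$ distortion of the planar earth mover's distance is unbounded. Over an $m\times m$ grid it is $\Theta(\log m)$. The upper bound comes from random trees [4, 8], and the lower bound is due to Gartland and Ostrovskii [9]; see [10] for higher dimensions.

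*Distances based on tours.* One can also compare $A$ and $B$ by the length of a shortest tour from the origin through $A\triangle B$, as in a lamplighter group. Over the $m\times m$ grid the distortion is again $\Theta(\log m)$ [2, 3].

*The link metric.* The remaining instances of the schema use linkings, surjections, or fair surjections from the larger set onto the smaller. No penalties occur. Eiter and Mannila [7] studied these measures, as well as the sum of minimal distances
$$\operatorname{md}(A,B)=\tfrac12\sum_{a\in A}\operatorname{dist}(a,B)+\tfrac12\sum_{b\in B}\operatorname{dist}(b,A),$$
now usually called the Chamfer distance. Their link metric $\rho$ is the metric infimum of the linking measure, and they showed that computing it is NP-hard in general. It dominates the Hausdorff metric, so it separates point sets. It is also the case of weight one among the distances whose topology and geodesics are studied by Douteau and Labeye [5].

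We record two elementary facts about $\rho$. A *move* replaces $E\cup\{p\}$ by $E\cup\{p'\}$ at cost $|p-p'|$. Here $E$ may be empty and may contain $p$ or $p'$.

**Lemma 2.** *$\rho(A,B)$ is the infimum of the total cost of a sequence of moves from $A$ to $B$. The surjection and fair surjection measures also have metric infimum $\rho$. The metric infimum of $\operatorname{md}$ lies between $\rho/2$ and $\rho$. Moreover, $|\operatorname{st}(A)-\operatorname{st}(B)|\le\rho(A,B)$.*

PROOF: A move between distinct sets is realised at the same cost by a fair surjection, and every surjection is a linking. Conversely, a linking $\{(a_i,b_i)\}_{i\le n}$ is realised by moves through the sets $\{b_1,\dots,b_j,a_{j+1},\dots,a_n\}$. This proves the first two claims.

Every linking costs at least $\operatorname{md}$. Joining each point to a nearest point of the other set gives a linking of cost at most $2\operatorname{md}$. This proves the third claim.

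By (1), a move changes $\langle\operatorname{st}(A),v\rangle$, for a unit vector $v$, by at most $\mathbb E|\langle\mathbf g,v\rangle\langle\mathbf g,p-p'\rangle|\le|p-p'|$. □

Let $T_B(A)$ be the length of a minimum spanning tree of $A$ for the edge lengths
$$l_B(a,a')=\min\{|a-a'|,\ \operatorname{dist}(a,B)+\operatorname{dist}(a',B)\}.$$

**Lemma 3.** $\rho(A,B)\le 3T_B(A)+3T_A(B)+2|\operatorname{st}(A)-\operatorname{st}(B)|$.

PROOF: Let $\gamma$ be the least distance between a point of $A$ and a point of $B$. Starting from $B$, insert a point of $A$ at cost $\gamma$. Root the tree there and insert the other points of $A$, parents first. A point $a'$ with parent $a$ costs at most $\min\{|a-a'|,\operatorname{dist}(a',B)\}\le l_B(a,a')$. Hence $\rho(B,A\cup B)\le\gamma+T_B(A)$, and by symmetry
$$\rho(A,B)\le2\gamma+T_B(A)+T_A(B).$$

It remains to show $\gamma\le T_B(A)+T_A(B)+|\operatorname{st}(A)-\operatorname{st}(B)|$. We may assume that both trees are shorter than $\gamma$. Then all their edges have their Euclidean lengths, so $\operatorname{diam}A\le T_B(A)$ and $\operatorname{diam}B\le T_A(B)$. The inequality follows because Steiner points lie in the convex hulls. □

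## 4 A metric based on Gaussian probes

Lemma 3 suggests using the edges of a spanning tree of $A$ as its features. A minimum spanning tree is unsuitable, because it jumps when a point moves (see [15]). We use a weighted family of edges, found by taking two nearby locations and recording their nearest points in $A$.

The nearest point map onto a convex set never expands distances. We keep an edge only where the nearest point map of $A$ expands them greatly. A densely sampled segment, for example, then has no features at scales much larger than its gaps. This is what prevents one moving point from being charged at every scale. Stable Delaunay graphs [1] also discard fragile Voronoi adjacencies, by a different rule.

Fix $\eta=1/2000$ and $w=\kappa/\sqrt d$. Here $\kappa\le\eta$ is a small positive absolute constant, chosen in the proof of Lemma 5.

**Definition 5 (probe).** *A probe is a triple $\omega=(t,y,h)$ with $t>0$, $y,h\in\mathbb R^d$ and $|h|\le\eta$. Probes carry the measure*
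$$d\mu=w^{-2}\,\frac{dt}{t}\,dy\,\varphi_w(h)\,dh.$$
*The ends of $\omega$ are $y$ and $z=y+th$. Its labels in $A$ are the points $a,b\in A$ nearest to $y$ and to $z$ respectively; they are unique for almost every probe. Its mass is*
$$q_A(\omega)=\varphi_t(y-a)-\varphi_t(y-b)\ge0 .$$

**Definition 6 (edge feature).** *Give $\mathbb R^{2d}\times\mathbb R$ the product of standard Gaussian measure and Lebesgue measure. Let $J_t(a,b)$ be the indicator function of*
$$\{(\xi,r):\ 0\le r-\langle\xi,(a,b)\rangle<(|a-b|-t)_+\}.$$

**Lemma 4.** *Put $\ell=(|a-b|-t)_+$ and $\varepsilon=|a-a'|+|b-b'|$. Then $\|J_t(a,b)\|=\ell$, and for all $q,q'\ge0$,*
$$\|J_t(a,b)-J_t(a',b')\|\le3\varepsilon,\qquad \|qJ_t(a,b)-q'J_t(a',b')\|\ge\frac q{10}\min(\ell,\varepsilon).$$

PROOF: For fixed $\xi$ the two features are indicators of intervals $I,I'$. The first has length $\ell$, and the lengths differ by at most $\varepsilon$. The left endpoints differ by a centred Gaussian variable $\zeta$ with standard deviation in $[\varepsilon/\sqrt2,\varepsilon]$. The length of $I\triangle I'$ lies between $\min(\ell,|\zeta|)$ and $2|\zeta|+\varepsilon$. This gives the upper bound.

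The function $|q1_I-q'1_{I'}|$ is at least $q/2$ on $I$ if $q'\le q/2$, and on $I\triangle I'$ otherwise. With probability greater than $0.3$ we have $|\zeta|\ge\varepsilon/\sqrt2$. This gives the lower bound. □

**Definition 7 (probe metric).** *Put $\Phi_A(\omega)=q_A(\omega)J_t(a,b)$, where $a,b$ are the labels of $\omega$ in $A$, and*
$$\hat\rho(A,B)=\|\Phi_A-\Phi_B\|+|\operatorname{st}(A)-\operatorname{st}(B)|,\qquad \|\Phi_A-\Phi_B\|=\int\|\Phi_A(\omega)-\Phi_B(\omega)\|\,d\mu .$$

The next two theorems are proved in sections 5 and 6.

**Theorem 2.** $\rho(A,B)\lesssim\hat\rho(A,B)$.

**Theorem 3.** $\hat\rho(A,B)\lesssim\sqrt d\,\rho(A,B)$.

Since $\Phi_{\{0\}}=0$, Theorem 3 shows that every $\Phi_A$ is integrable. Euclidean space embeds isometrically into $L_1$, so $\hat\rho$ does too. The two theorems thus give the upper bound in Theorem 1.

## 5 The lower estimate

We show that the probes put constant mass across every cut of $A$. The proof follows the overlap between Gaussians centred on the two sides. This overlap is negligible at small scales and substantial at the scale of the gap. Its growth is paid for by probes that cross the cut.

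**Lemma 5.** *Partition $A$ into nonempty sets $S,S'$ at distance $R$. Call a probe split if it has one label in each. Then*
$$\int_{\{\text{split},\ t\le R/2\}}q_A\,d\mu\gtrsim1 .$$

PROOF: The statement is invariant under scaling, so let $R=1$. Put $\beta=\sqrt{1+w^2}$ and
$$U_t(y)=\min\Big\{\max_{c\in S}\varphi_t(y-c),\ \max_{c\in S'}\varphi_t(y-c)\Big\},\qquad Q(t)=\iint_{|h|\le\eta}q_A1_{\rm split}\,\varphi_w(h)\,dh\,dy .$$
Fix $t_0\in[1/(2\beta),1/2]$ and let $t_k=t_0\beta^{-k}$. We prove
$$\sum_{k\ge1}Q(t_k)\ge0.01 .\tag{2}$$
Integrating (2) against $dt_0/t_0$ gives $\int_0^{1/2}Q(t)\,dt/t\ge0.01\log\beta\gtrsim w^2$, which is the lemma.

*Parameters.* The numerical inequalities below hold for all $d$ once $\kappa$ is small enough, because $w\le\kappa$ and $d=\kappa^2w^{-2}$. Let $N$ be the first index with $t_N\le w^2$. Then $N\le w^{-3}$. Put
$$\epsilon=\Pr(w|\mathbf g|>\eta/2)\le2^{d/2}e^{-\eta^2/(16w^2)}\le e^{-\eta^2/(32w^2)},$$
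so that $(1-\epsilon)^N\ge1/2$. Define
$$\theta_k=(1-\epsilon)^ke^{-1/w^2},\qquad I_k=\int(U_{t_k}-\theta_k)_+\,dy .$$

Every location is at distance at least $1/2$ from one of $S,S'$. Hence $U_{t_N}\le(2/w^2)^de^{-1/(8w^4)}<\theta_N$, and $I_N=0$.

Since $t_0\ge1/4$, the minimum of two copies of $\varphi_{t_0}$ with centres at distance $1$ has integral greater than $0.04$. Also
$$\int\min(\varphi_{t_0},\theta_0)\le\int\sqrt{\theta_0\varphi_{t_0}}\le e^{-1/(2w^2)}(2\pi)^{d/4}\le0.01 .$$
So $I_0\ge0.03$.

*One step.* Let $1\le k\le N$ and $t=t_k$. Take $z$ with $U_{\beta t}(z)>\theta_{k-1}$. Let $b$ be its nearest point in $A$, and let $c$ be its nearest point on the side not containing $b$. Then $U_{\beta t}(z)=\varphi_{\beta t}(z-c)$. As $\beta t>w^2$,
$$\frac{|z-c|^2}{2\beta^2t^2}\le d\log w^{-2}+w^{-2}+\log2\le\frac{w^{-3}}4,$$
and so $|z-c|\le tw^{-3/2}$. Completing the square gives
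$$\varphi_t(z-th-c)\,\varphi_w(h)=\varphi_{\beta t}(z-c)\,\varphi_{w/\beta}(h-\bar h),\qquad\bar h=\frac{w^2(z-c)}{\beta^2t}.$$
Here $|\bar h|\le\sqrt w\le\eta/2$. Writing $y=z-th$, we obtain
$$(1-\epsilon)U_{\beta t}(z)\le\int_{|h|\le\eta}\varphi_t(y-c)\,\varphi_w(h)\,dh.\tag{3}$$

We claim that the probe $(t,y,h)$ satisfies
$$\varphi_t(y-c)\le U_t(y)+q_A1_{\rm split}.\tag{4}$$
Let $a$ be the label of $y$. If $a$ is on the side of $b$, the minimum defining $U_t(y)$ is attained on the side of $c$, and (4) follows. Otherwise the probe is split, $U_t(y)\ge\varphi_t(y-b)$ and $\varphi_t(y-c)\le\varphi_t(y-a)$. Again (4) follows.

Insert (4) into (3), subtract $\theta_k=(1-\epsilon)\theta_{k-1}$, and integrate over the chosen $z$. This gives
$$(1-\epsilon)I_{k-1}\le I_k+Q(t_k).$$
Therefore $\sum_{k=1}^NQ(t_k)\ge(1-\epsilon)^NI_0-I_N\ge0.015$, which proves (2). □

PROOF OF THEOREM 2: For distinct $a,b\in A$, let $x_{ab}$ be the integral of $q_A$ over the probes with label set $\{a,b\}$ and $t\le|a-b|/2$. By Lemma 5 these weights give every cut of $A$ weight $\gtrsim1$.

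For such a probe $(|a-b|-t)_+\ge|a-b|/2$. Its labels in $B$ differ from those in $A$ by at least $\operatorname{dist}(a,B)+\operatorname{dist}(b,B)$ in total. Lemmas 4 and 1 give
$$\|\Phi_A-\Phi_B\|\ge\frac1{20}\sum_{\{a,b\}}x_{ab}\,l_B(a,b)\gtrsim T_B(A).$$
The same holds for $T_A(B)$. Now apply Lemma 3. □

## 6 The upper estimate

We must bound the effect of moving one point, summed over all scales. We begin with an estimate for the boundary layer of its Voronoi cell.

Put the point at the origin, and let $E\subset\mathbb R^d\setminus\{0\}$ be the finite nonempty set of other points. For a scale $t>0$ and $c\in E$ write
$$n_c=c/|c|,\qquad\lambda_c=|c|/t,\qquad m_c(u)=\langle u,n_c\rangle-\lambda_c/2 .$$
The Voronoi cell of the origin, scaled by $1/t$, is $K=\{u:m_c(u)\le0\text{ for all }c\in E\}$.

**Definition 8 (tight point).** *A point $c\in E$ is $\delta$-tight at $(t,u)$ if $\lambda_c\ge1/2$, $m_c(u)\ge-\delta$, and $m_{c'}(u)\le\delta$ for all $c'\in E$. Let $\Lambda_\delta(t,u)$ be the largest $\lambda_c$ of such a point, or $0$ if there is none.*

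The function $\Lambda_\delta$ is nondecreasing in $\delta$. Fix a unit vector $v$ and put
$$W(u)=(1+|\langle u,v\rangle|)\,e^{|u|^2/(4d)}\varphi(u).$$
The function $e^{|u|^2/(4d)}\varphi(u)$ is at most $\sqrt2$ times a centred Gaussian density with covariance at most $2I$. Hence $\int W\lesssim1$ and $\int|u|W\lesssim\sqrt d$.

**Lemma 6.** *For $0<\delta\le1/100$,*
$$\int_0^\infty\!\!\int\Lambda_\delta(t,u)\,W(u)\,du\,\frac{dt}t\lesssim\delta\,(1+\delta\sqrt d).$$

PROOF: Divide $E$ into classes $E_k=\{c:2^k\le|c|<2^{k+1}\}$; only nonempty classes are used. Call $k$ *active* for $u$ if a point of $E_k$ is $\delta$-tight at $(t,u)$ for some $t$. Let $N(u)$ be the number of active classes.

*The contribution of one class.* Put
$$\sigma=\frac1{2t},\qquad f_c(u)=\frac{\langle u,c\rangle}{|c|^2},\qquad\sigma_*(u)=\max_{c\in E}\Big(f_c(u)-\frac\delta{|c|}\Big).$$
If $c$ is tight at $(t,u)$, then
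$$\sigma_*\le\sigma\le f_c+\frac\delta{|c|}\le\sigma_*+\frac{2\delta}{|c|},\qquad|c|f_c\ge\frac14-\delta\ge\frac15.\tag{5}$$
Since $\lambda_c\,dt/t=2|c|\,|d\sigma|$, it follows that
$$\int_0^\infty\Lambda_\delta(t,u)\,\frac{dt}t\le8\delta N(u).$$
It remains to prove $\int NW\lesssim1+\delta\sqrt d$.

*Many active classes force near ties.* Define
$$X_k=2^k\max_{c\in E_k}f_c,\qquad Z_k=2^k\max_{|c|\ge2^{k+2}}f_c,\qquad Y_k=\max_{j\le k}\,(X_j-2^{j-k}X_k).$$
We use $Z_k$ only when its maximum is over a nonempty set. Both $X_k$ and $Z_k$ are at most $2^k\sigma_*+\delta$. If $k$ is active, (5) gives $X_k\ge2^k\sigma_*-\delta$ and $X_k\ge1/10$, and hence $Y_k\le2\delta\le1/50$. If a class of index at least $k+2$ is also active, then $Z_k\ge2^k\sigma_*-\delta$.

Put
$$\chi_k=\big(\min\{1,\ 20X_k-1,\ 5-200Y_k\}\big)_+,\qquad B_k=\{u:\chi_k=1,\ |X_k-Z_k|\le2\delta\}.$$
We have shown that $u\in B_k$ for all active $k$ except possibly the two largest. Thus
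$$N\le2+\sum_k1_{B_k}.\tag{6}$$

Where $\chi_k>0$ we have $X_k>1/20$ and $Y_k<1/40$. If $\chi_j(u)$ and $\chi_k(u)$ are both positive and $j\le k$, then $X_j-2^{j-k}X_k\le Y_k\le X_j/2$. So $X_j\le2^{j-k+1}X_k$. Taking the largest such $k$ and using $X_k\le|u|$, we get
$$\sum_{k:\ \chi_k(u)>0}X_k(u)\le4|u|.\tag{7}$$

*Near ties are rare.* Almost everywhere $1/2\le|\nabla X_k|\le1$ and $|\nabla Z_k|\le1/4$. Therefore
$$\langle\nabla(X_k-Z_k),\nabla X_k\rangle\ge1/8 .$$
Also $|\nabla\chi_k|\le400$, and $\nabla\chi_k=0$ almost everywhere on $\{\chi_k=0\}$. By homogeneity $\langle u,\nabla X_k\rangle=X_k$. This gives $-\langle\nabla W,\nabla X_k\rangle\le(1+X_k)W$ where $X_k>0$.

Let $\psi$ increase linearly from $0$ to $1$ on $[-3\delta,3\delta]$ and be constant on either side. The function $F=\psi(X_k-Z_k)\chi_kW$ is nonnegative and locally Lipschitz, and it decays rapidly together with its gradient. The Laplacian of the convex function $X_k$ is a nonnegative measure. Hence $\int\langle\nabla F,\nabla X_k\rangle\le0$. Expanding $\nabla F$ yields
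$$\frac1{48\delta}\int_{B_k}W\le\int_{\{\chi_k>0\}}(401+X_k)W\lesssim\int_{\{\chi_k>0\}}X_kW .$$
Sum over $k$ and use (6) and (7). We obtain $\int NW\lesssim\int W+\delta\int|u|W\lesssim1+\delta\sqrt d$. □

PROOF OF THEOREM 3: By Lemma 2 it suffices to consider $A_\tau=E\cup\{p+\tau v\}$, with $|v|=1$ and $0\le\tau\le\tau_1$, and to prove
$$\|\Phi_{A_{\tau_1}}-\Phi_{A_0}\|\lesssim\tau_1/w .$$
If $E$ is empty, both features vanish. So assume that it is not.

*Step 1: reduction to a rate.* For almost every probe, each end has a unique nearest point in $E$. The label of that end switches between this point and the moving point at most twice. A switch at a time when these two points coincide causes no jump in the feature. For almost every probe, the other switches occur at distinct interior times. So $\tau\mapsto\Phi_{A_\tau}(\omega)$ is piecewise Lipschitz, and its total change is at most the integral of its speed plus the norms of its jumps.

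Integrate this bound over the probes. At a point $y$, the bisector of $p+\tau v$ and $c\in E$ has normal speed
$$\frac{|\langle y-p-\tau v,\,v\rangle|}{|c-p-\tau v|}.\tag{8}$$
By the area formula, the integral of the jumps equals an integral over $\tau$ and over the facets of the moving Voronoi cell, with the factor (8). We obtain a bound $\int_0^{\tau_1}V(\tau)\,d\tau$, where $V$ is the sum of a speed term and a facet term.

Fix a time at which the moving point is not in $E$, and translate it to the origin. We show $V\lesssim1/w$.

*Step 2: pointwise bounds.* Use the notation from the start of this section, and put $D(x)=\operatorname{dist}(x,K)$. Then $m_c\le D$ for all $c\in E$.

A contributing probe has an end $tx$ with $x\in K$; in the facet term we take the end that switches. Replacing $h$ by $-h$ if necessary, write its other end as $t(x+h)$. Then $y=tg$ with $g=x$ or $g=x+h$. The two cases have the same measure $w^{-2}t^{d-1}\,dt\,dx\,\varphi_w(h)\,dh$, and our estimates apply to both. Let $e\in E\cup\{0\}$ be the label of the other end, set $\lambda_0=0$, and put
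$$D^*=\max\{D(x+2h),D(x-2h)\}\le2\eta .$$

If $e\ne0$, then $m_e(x)\le0\le m_e(x+h)$. Hence $0\le\langle h,n_e\rangle\le m_e(x+2h)\le D^*$, and
$$|m_e(g)|\le D^*,\qquad m_e(x\pm2h)\ge-3D^*.\tag{9}$$
Since $\varphi(g-e/t)=\varphi(g)\exp(\lambda_em_e(g))$, we get
$$|\varphi(g)-\varphi(g-e/t)|\le\varphi(g)\,\lambda_eD^*\exp(\lambda_eD^*).\tag{10}$$
Inequality (10) is trivial for $e=0$. If $x$ lies on the facet $m_c(x)=0$, then $2|\langle h,n_c\rangle|\le D^*$. In that case (9) and (10) also hold with $c$ in place of $e$.

Put $L=\lambda_e$ in the speed term and $L=\max(\lambda_e,\lambda_c)$ in the facet term. Define
$$G=\varphi(g)\,(1+|\langle x,v\rangle|)\,L\exp(LD^*)\,1_{\{L\ge1/2\}}.$$

The speed vanishes unless $\lambda_e\ge1$. By Lemma 4 and (10) it is at most
$$t^{-d}\varphi(g)\big(\lambda_e|\langle g,v\rangle|+3\lambda_eD^*\exp(\lambda_eD^*)\big)\lesssim t^{-d}G .$$

A jump exchanges the labels $0,e$ with the labels $c,e$. If $L<1/2$, both edge features vanish. Otherwise we bound the change in mass by (10) for $c$, and the change in the edge feature by Lemma 4. The norm of the jump is at most
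$$t^{-d}\varphi(g)D^*\exp(LD^*)\big(\lambda_c\cdot2Lt+\lambda_e\cdot3|c|\big)\le5t^{-d}|c|\,\varphi(g)\,LD^*\exp(LD^*).$$
The factor (8) is $t|\langle x,v\rangle|/|c|$, and surface area scales by $t^{d-1}$. Summing implicitly over the two cases for $g$, we conclude that
$$V\lesssim w^{-2}\int\frac{dt}t\int_{|h|\le\eta}\varphi_w(h)\,dh\,\Big[\int_KG\,dx+\int_{\partial K}D^*G\,d\mathcal H^{d-1}\Big],\tag{11}$$
where $\mathcal H^{d-1}$ is surface measure.

*Step 3: a common majorant.* We turn the surface integral into a volume integral by erecting prisms on the facets, as in Nazarov's work on Gaussian perimeter [17]. For $x$ on the facet of $c$, consider the points $\tilde x=x+\alpha n_c$ with $0<\alpha\le w$. The nearest point of $K$ to $\tilde x$ is $x$, so the prisms are disjoint up to null sets. For interior $x$ put $\tilde x=x$. The bracket in (11) is then at most the integral of $(1+D^*/w)G\,d\tilde x$ over a subset of $\{D(\tilde x)\le w\}$.

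Choose the sign for which $D^*=D(x\pm2h)$, and put
$$u=\tilde x\pm2h,\qquad\delta=3D(u)+4w,\qquad r=\delta/w,\qquad\Lambda=\Lambda_\delta(t,u).$$
The last three quantities depend only on $t$ and $u$. They have the following properties.

- $D^*\le D(u)+w$, so $1+D^*/w\le r$.
- $D(u)\le w+2\eta$, so $\delta\le13\eta$.
- If $G\ne0$, then (9) shows that the point realising $L$ is $\delta$-tight at $(t,u)$. Hence $L\le\Lambda\le2|u|+2\delta$.
- $g-u$ is the sum of a vector of norm at most $w$ and a multiple $jh$ with $|j|\le3$. Hence $\varphi(g)\le\varphi(u)\exp(3|\langle u,h\rangle|+w|u|)$.

Consequently
$$(1+D^*/w)\,G\lesssim r\Lambda\,(1+|\langle u,v\rangle|)\,\varphi(u)\exp\big(\Lambda\delta+w|u|+3|\langle u,h\rangle|\big).\tag{12}$$

*Step 4: integration.* Sum the right side of (12) over both signs and change variables from $\tilde x$ to $u$. Keep only the restrictions $\delta\le13\eta$ and $D(u\mp2h)\le w$.

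Fix $u$ and let $h$ have density $\varphi_w$. By separating $u$ from the convex set $K$ when $u\notin K$, we see that the second restriction has probability at most $\exp(-(D(u)-w)_+^2/(8w^2))$. Also $\mathbb E\exp(6|\langle u,h\rangle|)\le2\exp(18w^2|u|^2)$. The Cauchy–Schwarz inequality gives
$$\int_{\{D(u\mp2h)\le w\}}\exp(3|\langle u,h\rangle|)\,\varphi_w(h)\,dh\le\sqrt2\,\exp\Big(9w^2|u|^2-\frac{(r-7)_+^2}{144}\Big).$$

For the remaining factors we use
$$\Lambda\delta\le\frac{r^2}{300}+300w^2|u|^2+1,\qquad w|u|\le1+w^2|u|^2,\qquad r\exp\Big(\frac{r^2}{300}-\frac{(r-7)_+^2}{144}\Big)\lesssim e^{-r}.$$
The coefficients of $|u|^2$ add up to $310w^2\le1/(4d)$. Therefore
$$V\lesssim w^{-2}\iint_{\{\delta\le13\eta\}}e^{-r}\Lambda\,W(u)\,du\,\frac{dt}t .$$

Split this integral according to $j=\lceil r\rceil$. Then $\Lambda\le\Lambda_{jw}$ and $jw\le14\eta<1/100$. Lemma 6 yields
$$V\lesssim w^{-2}\sum_{j\ge1}e^{-j}\,jw\,(1+j\kappa)\lesssim\frac1w\lesssim\sqrt d .\qquad\square$$

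## 7 Optimality and other norms

Let $\rho_p$ be the link metric formed with the $\ell_p$ norm on $\mathbb R^d$. The case $p=2$ of the next theorem completes the proof of Theorem 1. Its lower bound adapts the argument with codes that Khot and Naor [12] used for the earth mover's distance.

**Theorem 4.** *For $1\le p\le2$, the least $L_1$ distortion of $\rho_p$ is $\Theta(d^{1/p})$, with absolute constants.*

PROOF: We have $\rho\le\rho_p\le d^{1/p-1/2}\rho$, so the upper bound follows from Theorems 2 and 3.

For the lower bound we may take $d$ large. At most $2^{0.47d}$ vectors of $\mathbb F_2^d$ have weight at most $d/10$. A union bound over a random subspace of dimension $\lfloor d/2\rfloor$ gives a code $\mathcal C$ such that neither $\mathcal C$ nor $\mathcal C^\perp$ contains a nonzero vector of such weight. Regard each coset $A_x=x+\mathcal C$ as a point set in $\{0,1\}^d$. For a coordinate vector $e_i$ we have $\rho_p(A_x,A_{x+e_i})\le\#\mathcal C$.

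Put $r=(d/10)^{1/p}$, and choose $x,y,i$ independently and uniformly. With probability at least $1-2^{-0.03d}$, the cosets $A_x,A_y$ are at $\ell_p$ distance at least $r$. In that case the function
$$P(S)=\sum_{a\in A_x}\big(r/2-\operatorname{dist}_p(a,S)\big)_+$$
equals $r\,\#\mathcal C/2$ at $A_x$ and $0$ at $A_y$. The points of $A_x$ are $r$-separated, so a move affects at most two terms, each by at most its cost. The description by moves in Lemma 2 holds for every norm. Hence $\rho_p(A_x,A_y)\ge r\,\#\mathcal C/4$.

Take a representation with distortion $C$, and let $F(x)\in L_2(s)$ be the indicator of $\hat A_x$. The function $F$ is constant on cosets, so its Fourier coefficients are supported on $\mathcal C^\perp$. Writing $|\xi|_1$ for Hamming weight, Parseval's identity gives
$$\mathbb E\,s(\hat A_x\triangle\hat A_y)=2\sum_{\xi\ne0}\|\widehat F(\xi)\|_2^2\le\frac{20}d\sum_\xi|\xi|_1\|\widehat F(\xi)\|_2^2=5\,\mathbb E\,s(\hat A_x\triangle\hat A_{x+e_i}).$$
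The left side is $\gtrsim r\,\#\mathcal C$ and the right side is at most $5C\,\#\mathcal C$. So $C\gtrsim d^{1/p}$. □

## 8 Applications

### 8.1 The Chamfer distance

Lemma 2 transfers our results to the sum of minimal distances.

**Corollary 1.** *There is a metric $\tilde\rho\le\operatorname{md}$ on point sets that embeds isometrically into $L_1$ and satisfies $\rho'\lesssim\sqrt d\,\tilde\rho$ for every metric $\rho'\le\operatorname{md}$. The order $\sqrt d$ cannot be improved.*

PROOF: Let $\tilde\rho$ be a sufficiently small absolute multiple of $\hat\rho/\sqrt d$. Then $\tilde\rho\le\rho/2\le\operatorname{md}$, and every metric $\rho'\le\operatorname{md}$ is at most $\rho\lesssim\sqrt d\,\tilde\rho$. For optimality take $\rho'=\rho/2$ and use Theorem 1. □

### 8.2 Kernels and sketches

**Corollary 2.** *For every $r>0$, $\exp(-\hat\rho/r)$ is a positive semidefinite kernel on point sets, and $1-\exp(-\hat\rho/r)$ is a metric with values in $[0,1]$. With shared randomness, each point set can be reduced to $O(1)$ bits, from which the cases $\rho(A,B)\le r$ and $\rho(A,B)\ge C\sqrt d\,r$ can be distinguished with probability at least $2/3$. Here $C$ is an absolute constant.*

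PROOF: We use the standard random parity construction (compare [13]). Write $\hat\rho(A,B)=s(\hat A\triangle\hat B)$ with $s$ $\sigma$-finite, and take a Poisson process of intensity $s/(2r)$. Let $\epsilon_A=\pm1$ record the parity of its number of points in $\hat A$. Then
$$\mathbb E\,\epsilon_A\epsilon_B=e^{-\hat\rho(A,B)/r},\qquad2\Pr(\epsilon_A\ne\epsilon_B)=1-e^{-\hat\rho(A,B)/r}.$$
This proves the first two claims. For the third, replace $r$ by a suitable absolute multiple of $\sqrt d\,r$. By Theorems 2 and 3, the probabilities of disagreement in the two cases then differ by a constant. A constant number of independent copies suffices. □

## 9 Summary

The surjection, fair surjection and linking measures have a common metric infimum. Over $\mathbb R^d$ this metric can be represented by sizes of symmetric differences, simultaneously for all finite point sets, with optimal distortion $\Theta(\sqrt d)$. The matching and Hausdorff metrics admit no finite distortion even in the plane.

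The representation is explicit, and it gives kernels and constant-size sketches whose quality does not depend on the number of points. We have not optimised the absolute constants, which are large, and we make no claim about the time needed to evaluate the representation.
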